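\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{On the Shape of Normal Variance-Mean Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A normal variance-mean mixture inherits unimodality, log-concavity and (on each side of its location parameter) log-convexity from its mixing density. Yu established this by total positivity. We give a short proof by calculus. The second derivative of the log density is a positive multiple of the difference of two variances, and the sign of this difference is found by integrating one quadratic polynomial. All parts of the theorem follow, including uniqueness of the mode, with no smoothness or moment conditions. The multivariate version follows as well.
\end{abstract}

\section{Introduction}
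Let $X$ be a random variable with density $g$ on $(0,\infty)$, and let $Z$ be a standard normal variable independent of $X$. For real $\mu,\beta$ and $\sigma>0$, the law of
\begin{equation}
\label{mix}
Y=\mu+\beta X+\sigma\sqrt{X}Z
\end{equation}
is called a normal variance-mean mixture (Barndorff-Nielsen, Kent and S{\o}rensen 1982). Its density is
$$f(y)=\int_0^\infty \frac{1}{\sigma\sqrt{2\pi x}}\exp\left[-\frac{(y-\mu-\beta x)^2}{2\sigma^2x}\right]g(x)\,{\rm d}x,$$
which may be infinite at $y=\mu$. The choice $g(x)\propto x^{\lambda-1}e^{-(\chi/x+\psi x)/2}$ gives the generalized hyperbolic (GH) family. In that example the shape of $g$ can be read off at once, while $f$ involves Bessel functions. One therefore wants to know which shape properties pass from $g$ to $f$.

We call a function unimodal if it first increases and then decreases, both in the weak sense; a decreasing density on $(0,\infty)$ is included. A nonnegative function is log-concave if its logarithm is concave (with $\log 0=-\infty$), and a positive function is log-convex if its logarithm is convex. The subject of this note is the following theorem.

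\begin{theorem}[Yu 2011]
\label{thm1}
The densities $g$ and $f$ in model (\ref{mix}) are related as follows.
\begin{itemize}
\item[i] Unimodality of $g$ implies that $f$ is unimodal, with a unique mode.
\item[ii] When $g$ is decreasing, and also when $\beta=0$, the unique mode of $f$ is $\mu$.
\item[iii] Log-concavity of $g$ implies log-concavity of $f$ on $\mathbf{R}$.
\item[iv] Log-convexity of $g$ on $(0,\infty)$ implies log-convexity of $f$ on $(-\infty,\mu)$ and on $(\mu,\infty)$.
\end{itemize}
\end{theorem}

In particular, GH densities are always unimodal, and are log-concave for $\lambda\geq 1$. Their unimodality had earlier been obtained through self-decomposability (Halgreen 1979; Yamazato 1978). Gaunt and Ouimet (2026) treat log-concavity and log-convexity in the variance gamma subfamily by a convolution argument. As Yu (2011) points out, Pr\'ekopa's theorem gives part (iii) only under the stronger hypothesis that $x^{-1/2}g(x)$ is log-concave.

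To our knowledge, Yu's is the only previous proof of the full theorem. It counts the crossings of $f$ with every constant and every exponential curve, using the variation-diminishing theorem for totally positive kernels (Karlin 1968). Uniqueness of the mode requires the strict form of that theorem. Part (iii) requires a case analysis to join the sign patterns on the two half-lines, and the case $\beta=0$ of parts (iii) and (iv) is reached by a limit.

None of these steps is needed here. We work at a single point $y>0$ (taking $\mu=0$ and $\sigma=1$) and observe that
$$(\log f)''(y)=y^2\left[\Var(p)-\Var(q)\right],$$
where $p$ is the conditional density of $1/X$ given $Y=y$, and $q$ is an inverse Gaussian density with the same mean. As a function of $x$, the ratio of $p$ to $q$ is $g(x)$ times an exponential factor, and this factor is constant when $f'(y)=0$. Each hypothesis on $g$ then decides which variance is larger.

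The ingredients are classical. The comparison of $g$ with exponential functions is taken from Yu's proof, and is also a standard route to moment inequalities (Karlin, Proschan and Barlow 1961). Our Lemma~\ref{lem1} is the variance case of the cut criterion of Karlin and Novikoff (1963); see Whitt (1985) and Yu (2010) for related comparisons under relative log-concavity. The inverse Gaussian moments are in Tweedie (1957), and this law is familiar as the conditional law of $1/X$ under exponential mixing (Park and Casella 2008). Our contribution is to reduce all of Theorem~\ref{thm1} to the displayed identity. Every ingredient is proved in Section~3.

For the multivariate version, let
\begin{equation}
\label{mmix}
Y=\mu+\beta X+\sqrt{X}AZ,
\end{equation}
where now $\mu,\beta\in\mathbf{R}^d$ with $d\geq 2$, the $d\times d$ matrix $A$ is invertible, and $Z$ is standard normal in $\mathbf{R}^d$ and independent of $X$.

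\begin{theorem}[Yu 2011]
\label{thm2}
Write $f$ for the density of $Y$ in (\ref{mmix}), and put $g^*(x)=x^{-(d-1)/2}g(x)$.
\begin{itemize}
\item[i] Unimodality of $g^*$ implies that $f$ has exactly one local maximum, at a point of the form $\mu+\beta t$.
\item[ii] When $g^*$ is decreasing, and also when $\beta=0$, the unique local maximum of $f$ is at $\mu$.
\item[iii] Log-concavity of $g^*$ implies log-concavity of $f$ on $\mathbf{R}^d$.
\item[iv] Log-convexity of $g^*$ on $(0,\infty)$ implies log-convexity of $f$ along every open ray from $\mu$.
\end{itemize}
\end{theorem}

Section~2 illustrates the method on Poisson mixtures. The proofs in Section~3 do not depend on it.

\section{A Discrete Analogue}
Consider the probability mass function $f(n)=\int_0^\infty e^{-x}x^ng(x)\,{\rm d}x/n!$. Fix $n\geq 0$, put $r=f(n+1)/f(n)$, and define two densities on $(0,\infty)$ by
$$p(x)\propto x^ne^{-x}g(x),\qquad q(x)\propto x^ne^{-x/r}.$$
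Both have mean $(n+1)r$. Comparing second moments gives
$$\Var(p)-\Var(q)=(n+1)(n+2)\,\frac{f(n)f(n+2)-f(n+1)^2}{f(n)^2}.$$
The ratio $p/q$ is $g$ times an exponential. Hence $\{p>q\}$ is an interval for log-concave $g$, and $\{p<q\}$ is an interval for log-convex $g$. By Lemma~\ref{lem1} below, the sequence $f(n)$ is log-concave in the first case and log-convex in the second. This recovers two known facts about Poisson mixtures (see Yu 2011, Theorem~3). For normal mixtures, an inverse Gaussian density takes the place of the gamma density $q$.

\section{Derivation of Main Results}
We write $\Var(p)$ for the variance of a probability density $p$.

\begin{lemma}
\label{lem1}
Let $p$ and $q$ be probability densities on $(0,\infty)$ with equal means and finite variances, and suppose they are not equal almost everywhere. If $\{w:\ p(w)>q(w)\}$ is an interval, then it is bounded, and $\Var(p)<\Var(q)$.
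\end{lemma}

\begin{proof}
Let $0\leq a<b\leq\infty$ be the endpoints. By assumption, $p-q$ integrates to zero against $1$ and against $w$. If $b=\infty$, then $(w-a)[p(w)-q(w)]$ is nonnegative with integral zero, which forces $p=q$ a.e. Hence $b<\infty$, and
$$\Var(p)-\Var(q)=\int_0^\infty (w-a)(w-b)\left[p(w)-q(w)\right]{\rm d}w<0,$$
because the integrand is nonpositive and does not vanish a.e.
\end{proof}

Replacing $Y$ by $\pm(Y-\mu)/\sigma$ in (\ref{mix}), we take $\mu=0$, $\sigma=1$ and $\beta\geq0$. Expanding the square in the formula for $f$ and setting $w=1/x$, we get
\begin{equation}
\label{factor}
f(y)=e^{\beta y}F(|y|),\qquad
F(t)=\frac{1}{\sqrt{2\pi}}\int_0^\infty w^{-3/2}\exp\left(-\frac{t^2w}{2}-\frac{\beta^2}{2w}\right)g(1/w)\,{\rm d}w.
\end{equation}
Here $w^{-2}g(1/w)$ is integrable, and for any $s,\varepsilon>0$ the function $w^se^{-t^2w/2}$ is bounded on $w>0,\ t\geq\varepsilon$. So on $(0,\infty)$ the function $F$ is finite and can be differentiated repeatedly under the integral sign. It is positive and strictly decreasing, and $F(0+)=F(0)\leq\infty$ by monotone convergence.

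\begin{lemma}
\label{lem2}
For each $y>0$ there are constants $\gamma,C>0$ and probability densities $p,q$ on $(0,\infty)$, with equal means and finite variances, such that $q>0$ and
\begin{gather}
\label{key}
(\log f)'(y)=\beta-\gamma,\qquad (\log f)''(y)=y^2\left[\Var(p)-\Var(q)\right],\\
\label{ratio}
\frac{p(1/x)}{q(1/x)}=C\,g(x)\,e^{(\gamma^2-\beta^2)x/2},\quad x>0.
\end{gather}
\end{lemma}

\begin{proof}
Let $p$ be the density proportional to the integrand of $F(y)$, and let $m$ be its mean. Differentiation gives $F'(y)/F(y)=-ym$ and $F''(y)/F(y)=y^2[\Var(p)+m^2]-m$, that is,
\begin{equation}
\label{deriv}
(\log F)'(y)=-ym,\qquad (\log F)''(y)=y^2\Var(p)-m.
\end{equation}
Fix $\gamma=ym$, define
$$G(t)=\int_0^\infty w^{-3/2}\exp\left(-\frac{t^2w}{2}-\frac{\gamma^2}{2w}\right){\rm d}w,\quad t>0,$$
and let $q$ be the density proportional to the integrand of $G(y)$. Then (\ref{ratio}) holds. The classical substitution $w\mapsto\gamma^2/(t^2w)$ exchanges the two terms in the exponent and shows that
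$$G'(t)=-t\int_0^\infty w^{-1/2}\exp\left(-\frac{t^2w}{2}-\frac{\gamma^2}{2w}\right){\rm d}w=-\gamma G(t).$$
Thus $(\log G)'=-\gamma$ and $(\log G)''=0$. The calculation (\ref{deriv}), applied to $G$ and $q$, now says that $q$ has mean $\gamma/y=m$ and that $y^2\Var(q)=m$. Inserting this in (\ref{deriv}) and using (\ref{factor}) gives (\ref{key}).
\end{proof}

Since $x\mapsto1/x$ maps intervals to intervals, we can tell from the right side of (\ref{ratio}) whether $\{p>q\}$ or $\{p<q\}$ is an interval.

\begin{proof}[Proof of Theorem~\ref{thm1}]
(i) By (\ref{factor}), $f$ is strictly increasing on $(-\infty,0]$ and $f(0+)=f(0)$. Suppose $f'(y)=0$ at some $y>0$. Then $\gamma=\beta$, so
\begin{equation}
\label{crit}
p(w)/q(w)=C\,g(1/w).
\end{equation}
A density on $(0,\infty)$ cannot be a.e.\ constant, so $p$ and $q$ are not a.e.\ equal. As $g$ is unimodal, $\{p>q\}$ is an interval, and Lemma~\ref{lem1} gives $(\log f)''(y)<0$. Thus every critical point in $(0,\infty)$ is a strict local maximum. There is at most one, since two would have a local minimum between them. If there is one, $f$ increases strictly up to it and decreases strictly after it. If there is none, $f$ is strictly monotone on $(0,\infty)$, hence decreasing because it is integrable, and the unique mode is $0$.

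(ii) If $\beta=0$ then $f(y)=F(|y|)$, and the claim is clear. If $g$ is decreasing, then at a critical point $y>0$ the ratio (\ref{crit}) would increase in $w$. The nonempty interval $\{p>q\}$ would be unbounded, contrary to Lemma~\ref{lem1}. So the last case of (i) applies.

(iii) For every $y>0$ the right side of (\ref{ratio}) is log-concave in $x$, so $\{p>q\}$ is an interval. Either $p=q$ a.e.\ or Lemma~\ref{lem1} applies, and in both cases $(\log F)''(y)=(\log f)''(y)\leq0$. A concave function lies below its tangents, so $F(0)=F(0+)<\infty$. Thus $\log F$ is concave and decreasing on $[0,\infty)$. Since $|y|$ is convex, $\log f(y)=\beta y+\log F(|y|)$ is concave on $\mathbf{R}$.

(iv) Now the right side of (\ref{ratio}) is log-convex, so $\{p<q\}$ is an interval. Exchanging $p$ and $q$ in the previous argument gives $(\log F)''\geq0$ on $(0,\infty)$. Hence $\beta y+\log F(|y|)$ is convex on each open half-line.
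\end{proof}

{\bf Remark}. In parts (iii) and (iv), the second derivative of $\log f$ can vanish at a point other than $\mu$ only if the corresponding $p$ and $q$ agree a.e. By (\ref{ratio}), $X$ is then exponential. For every other mixing distribution the log-concavity or log-convexity is strict.

\begin{proof}[Proof of Theorem~\ref{thm2}]
An affine change of variables makes $\mu=0$ and $A$ the identity. Expanding the square as before,
\begin{equation}
\label{radial}
f(y)=(2\pi)^{-(d-1)/2}\,e^{\beta^\top y}F^*(\|y\|),
\end{equation}
where $F^*$ is the function $F$ of (\ref{factor}) with $g^*$ and $\|\beta\|$ in place of $g$ and $\beta$.

We claim that the proof of Theorem~\ref{thm1} applies to $f^*(t)=e^{\|\beta\|t}F^*(|t|)$, although $g^*$ need not be integrable. Integrability was used three times. First, it made $F$ finite and smooth, and an extra factor $w^{(d-1)/2}$ does not affect that argument. Second, it excluded a constant $g$, and $g^*$ cannot be a.e.\ constant because $g$ is a density. Third, it prevented $f$ from increasing on all of $(0,\infty)$. Here
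$$\sqrt{2\pi}\,f^*(t)={\rm E}\left[X^{-d/2}e^{-(t-\|\beta\|X)^2/(2X)}\right]\to0,\quad t\to\infty,$$
by bounded convergence: for $t\geq1$ the quantity in brackets is at most $(2\|\beta\|)^{d/2}$ when $2\|\beta\|X\geq1$, and at most $X^{-d/2}e^{-1/(8X)}$ otherwise. This proves the claim.

Consequently $\log F^*$ is concave and decreasing on $[0,\infty)$ in part (iii), and convex on $(0,\infty)$ in part (iv). Both parts follow from (\ref{radial}). So do (i) and (ii) when $\beta=0$, because $F^*$ is strictly decreasing. If $\beta\neq0$, a point off the ray $\{\beta t:\ t\geq0\}$ is not a local maximum, since rotating it toward the ray increases (\ref{radial}). Along the ray, $f(y)$ is proportional to $f^*(\|y\|)$. Hence the mode of $f^*$ gives the global maximum of $f$, and there is no other local maximum. When $g^*$ is decreasing, this mode is $0$.
\end{proof}

\end{document}
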